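\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The intrinsic complexity of non-isolated local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bank, Giusti, Heintz and Safey El Din showed that, under regularity conditions, the isolated local minimal points of a polynomial on a smooth real variety can be found in time polynomial in a geometric degree of the problem. We ask what happens when the word ``isolated'' is removed.

\noindent Let $n$ be the number of variables, $d$ the degree and $L$ the circuit size of the input, and $\delta$ the geometric degree. Without any condition on the objective function, the set of local minimal points has at most $\delta(14nd\delta)^k$ connected components of dimension $k$. A probabilistic algorithm finds a point in each of them in time $L(nd\delta)^{O(k+1)}$.

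\noindent The exponent $k+1$ of $\delta$ in this count cannot be lowered below $k$. The local minimal points of a quartic may form $2^{n^2/8-O(n)}$ components, and under the exponential time hypothesis deciding whether there is one takes time $2^{\Omega(n^2)}$.
\end{abstract}

\section{Introduction}

Let $G$ be a polynomial function on a smooth real variety in $\R^n$, the data being of degree at most $d$ and given by an arithmetic circuit of size $L$. Bank, Giusti, Heintz and Safey El Din \cite{bghs} attach a system degree $\delta$ to the search for a global minimal point of $G$, and another to the search for all its \emph{isolated} local minimal points. Under their Conditions B and C they solve these problems in time $L(nd)^{O(1)}\delta^3$. They also remark that quantifier elimination suggests an exponent of order $n^2$ for optimization problems, and that an exponent of order $n$ suffices at least in the global case.

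This leaves out the set $\M$ of \emph{all} local minimal points, which need not be algebraic or even closed. For $G=X_1X_2^2$ it is an open half-line. Does the system degree control $\M$ too, and which of the two exponents is the true one for it?

We show that the degree does control $\M$, but that each dimension of $\M$ costs a further power of it. We use a coordinate-free version of $\delta$, which is compared with that of \cite{bghs} in Subsection \ref{ss:not}. For arbitrary $G$, the set $\M$ has at most $\delta(14nd\delta)^k$ connected components of dimension $k$ (Theorem \ref{t:count}), and they can be sampled in time $L(nd\delta)^{O(k+1)}$ (Theorem \ref{t:alg}). In the worst case this is $d^{O(n(k+1))}$. The case $k=0$ removes Conditions B and C from the search for isolated local minimal points, at the price of a larger constant exponent.

The growth of the exponent is a property of the problem. The number of $k$-dimensional components may be $\delta^{k-o(1)}$, and the total number may be $(d/2)^{n^2/8-O(n)}$ for every even $d\ge4$ (Theorem \ref{t:many}). By comparison, the global minimal points form an algebraic set with $d^{O(n)}$ components, and for a cubic on $\R^n$ the set $\M$ is convex \cite{az1}. Merely deciding whether $\M$ is empty is NP-hard already for $\delta\le2n^2d^2$. Under the exponential time hypothesis, this decision requires an exponent of order $k$ in the intrinsic bound, and exponents of order $nk$ and $n^2$ in the worst case bounds for quartics (Theorems \ref{t:clique} and \ref{t:sat}).

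\medskip

Earlier methods for local minima rely on second order conditions or on nondegeneracy; see Nie \cite{nie}, Hieu and Takeda \cite{ht}, and Safey El Din, Scholten and Tr\'elat \cite{sst}. Le, Safey El Din and de Wolff \cite{lsw} compute the isolated points of a real hypersurface in time $(nd)^{O(n\log n)}$ and indicate a route to $d^{O(n)}$. For arbitrary non-isolated minima, the best bound known to us is the $d^{O(n^2)}$ of the general decision method (\cite{bpr}, Chapter 14), which profits neither from small $k$ nor from small $\delta$. Ahmadi and Zhang \cite{az2} proved that the existence problem is NP-hard for quartics. Hardness of this kind is compatible with running time $2^{O(n)}$, or polynomial in $\delta$, and so does not settle our question.

Several of our ingredients are borrowed. Candidate points are obtained as limits of polar curves in \cite{rrs,lsw}, and our varieties $Z_k$ are global relatives of Massey's L\^e cycles \cite{mas}. Testing a single point by minimizing on small spheres is the method of \cite{pham,gp,gjkp}. The main step here is to bound, in terms of $\delta$, the locus where the outcome of this test changes along a family. The lower bounds use homogeneity in the spirit of \cite{az2}, and iteration of polynomial maps as in \cite{dh}.

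\subsection{Notions and Notations}\label{ss:not}

For $A\subset\C^n$ and a polynomial $g$ we write $A_\R:=A\cap\R^n$ and $A_g:=A\setminus\{g=0\}$. The degree of a locally closed set is the sum of the degrees of the irreducible components of its closure. It does not increase when we pass to an open subset, to a product with an affine space or to the closure of a linear image. It satisfies the B\'ezout Inequality $\deg(A\cap B)\le\deg A\cdot\deg B$ (see \cite{he}). We denote by $\pi_k$ the projection onto the first $k$ coordinates, and put $|x|^2:=\sum x_i^2$ also for complex $x$.

Let $0\le p<n$ and $d\ge2$, and let $G,F_1,\dots,F_p\in\R[X_1,\dots,X_n]$ have degree at most $d$. Let $V:=\{F_1=\dots=F_p=0\}\subset\C^n$, and let $V^\circ$ be its regular locus, where the gradients of the $F_i$ are independent. As in \cite{bghs} we assume $\emptyset\ne V_\R\subset V^\circ$. Nothing is assumed about $G$.

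Let $\M$ be the semialgebraic set of local minimal points of $G$ on $V_\R$. By Sard's theorem $G$ takes finitely many values on $\M$. Hence
\begin{equation}\label{e:level}
\M\text{ coincides with }V_\R\cap\{G=G(a)\}\text{ near each }a\in\M.
\end{equation}
We call a connected component of $\M$ a \emph{$k$-component} if $\M$ is a $k$-dimensional $C^1$ submanifold of $\R^n$ near at least one of its points. Every component of dimension $k$ is a $k$-component, and the $0$-components are the isolated local minimal points.

The critical points of the tilted functions $G(x)-u\cdot x$ form the set
\[
\Lambda:=\{(x,u)\in V^\circ\times\C^n\mid \nabla G(x)-u\in\operatorname{span}(\nabla F_1(x),\dots,\nabla F_p(x))\}.
\]
It is an affine bundle of rank $p$ over $V^\circ$, hence smooth of pure dimension $n$. We define the \emph{degree} $\delta$ of the problem as the maximum of $\deg\Lambda$ and the degrees of the regular loci of $\{F_1=\dots=F_j=0\}$, $1\le j\le p$. It is invariant under linear changes of coordinates. Introducing Lagrange multipliers, we see that $\delta\le d^{n+p}$. For $p=0$ it is the degree of the graph of $\nabla G$, and $\delta\le(d-1)^n$.

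Let $\Delta$ be the minor formed by the first $p$ columns of the Jacobian of $F_1,\dots,F_p$, with $\Delta=1$ if $p=0$. Append the row $\nabla G-U$ to this Jacobian, where $U=(U_1,\dots,U_n)$ are new variables. Put $H_i:=F_i$ for $i\le p$. For $i>p$ let $H_i$ be the minor on the columns $1,\dots,p,i$; it equals $-\Delta U_i$ plus a polynomial in $X,U_1,\dots,U_p$. Thus $H=(H_1,\dots,H_n)$ defines $\Lambda$ on $\{\Delta\neq0\}$ and has rank $n$ on $\Lambda_\Delta$. For $i\ge p$ the set $\{H_1=\dots=H_i=0\}_\Delta$ is the product of an affine space and a coordinate projection of $\Lambda_\Delta$. Consequently
\begin{equation}\label{e:H}
\deg\{H_1=\dots=H_i=0\}_\Delta\le\delta\qquad(1\le i\le n).
\end{equation}

Let $\delta'$ be the degree of the isolated minimum searching problem of \cite{bghs}, Section 3.2.1. Setting $U=0$ in \eqref{e:H}, for every choice of columns, gives $\delta'\le\delta$. Conversely, let $p=0$, let the Hessian determinant of $G$ be nonzero, and let the coordinates be generic. Then $\delta\le nd\max(\delta',1)$. Indeed, $\deg\Lambda$ is at most the sum of the bidegrees of $\Lambda$ (see \cite{vdw}). The zeroth is $1$. The $i$th counts the solutions of $\partial_1G=\dots=\partial_{i-1}G=0$, $\partial_iG=1$ in a generic $i$-dimensional affine subspace. These avoid the Hessian hypersurface, so there are at most $(d-1)\max(\delta',1)$ of them.

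\subsection{Algorithmic tools}

Our algorithms take rational polynomials given by a division-free circuit, together with an upper bound for $\delta$. Their time is the number of arithmetic operations and comparisons in $\Q$.

Consider a system $f_1=\dots=f_N=0$, $g\ne0$ over $\Q$, with $N$ unknowns and with parameters $\Theta=(\Theta_1,\dots,\Theta_l)$. A solution is \emph{regular} if the Jacobian determinant with respect to the unknowns does not vanish at it. The \emph{generic solutions} are the finitely many regular solutions over the algebraic closure of $\Q(\Theta)$. The set of regular solutions is locally isomorphic to the parameter space. So a polynomial over $\Q$ that vanishes at the generic solutions vanishes at all regular ones.

The next statement is the Kronecker algorithm \cite{gls}, applied at a random parameter value and followed by the lifting procedure of Schost (\cite{sch}, Theorems 1 and 2).

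\begin{theorem}\label{t:kron}
Let $f_1,\dots,f_N,g$ be given by a circuit of size $L'$. Suppose that these polynomials and the sets $\{f_1=\dots=f_i=0\}_g$ have degree at most $D\ge2$. Let $\lambda$ be a rational linear form in the unknowns which separates the generic solutions $z$. A bounded error probabilistic algorithm computes in time $L'(ND)^{O(l+1)}$ polynomials $Q,W_1,\dots,W_N\in\Q[\Theta,T]$ of degree $(ND)^{O(1)}$ such that, with $Q_T:=\partial Q/\partial T$,
\begin{equation}\label{e:kron}
\frac{Q_T}{Q}=\sum_z\frac1{T-\lambda(z)},\qquad \frac{W_i}{Q}=\sum_z\frac{z_i}{T-\lambda(z)}.
\end{equation}
\end{theorem}

For parameter values outside a hypersurface, the formulas $z_i=W_i/Q_T$ give a bijection from the roots of $Q$ to the regular solutions. If the parameters are real, real roots correspond to real solutions.

We need two more facts from \cite{bpr}, Chapters 11 and 13. First, if $q,R$ have degree at most $D$ in $l$ variables, one finds in time $D^{O(l)}$ a point in each connected component of $\{q=0,R\neq0\}\subset\R^l$. Each point is the value of rational functions at a Thom-encoded real root of a univariate polynomial, all of degree $D^{O(l)}$. Second, a first order sentence over $\R$ with a bounded number of variables is decided in time polynomial in the number and degrees of its polynomials.

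\section{Local minimal points}

\subsection{Geometric considerations}

We first place an open piece of each $k$-component on a $k$-dimensional variety of degree at most $\delta$. Then we cut this variety by a hypersurface, off which local minimality is a locally constant property. Throughout Section 2 the coordinates are supposed to satisfy the following condition.

\medskip
\noindent{\bf Condition P}

\noindent{\it The minor $\Delta$ vanishes identically on no irreducible component of $V^\circ$. For every $k$, each $k$-component contains a nonempty open subset of $\M$ which $\pi_k$ maps homeomorphically onto an open subset of $\R^k$.}
\medskip

This is no restriction on the input. It suffices that finitely many tangent spaces project isomorphically onto coordinate subspaces, and a generic linear change of coordinates achieves this.

Fix $0\le k\le n-p$ and a generic vector $b\in\Q^n$. Consider the system
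\begin{equation}\label{e:polar}
H(x,u)=0,\qquad x_i=y_i\ \ (i\le k),\qquad u_i=sb_i\ \ (i>k),\qquad\Delta(x)\neq0
\end{equation}
with unknowns $(x,u)$ and parameters $(y,s)\in\C^{k+1}$. Let $P_k$ be the Zariski closure of the set of pairs $(x,s)$ which come from regular solutions. It is empty or of pure dimension $k+1$, it has degree at most $\delta$, and $s$ is constant on none of its components. Let $Z_k$ be the union of those irreducible components of $\{x\mid(x,0)\in P_k\}$ which $\pi_k$ maps dominantly to $\C^k$. Then $Z_k\subset V$ is empty or of pure dimension $k$, and $\deg Z_k\le\delta$.

\begin{lemma}\label{l:polar}
For every $k$-component $C$, the set $\pi_k(C\cap Z_k)$ has nonempty interior in $\R^k$.
\end{lemma}

\begin{proof}
Consider the map $\Lambda\to\C^n$, $(x,u)\mapsto(x_1,\dots,x_k,u_{k+1},\dots,u_n)$. By Sard's theorem and Condition P, some polynomial $h\neq0$ vanishes on its critical values and on the image of $\Lambda\cap\{\Delta=0\}$. Since $b$ is generic, $h_b(y,s):=h(y,sb_{k+1},\dots,sb_n)$ is not the zero polynomial.

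Let $O\subset C$ be the open set of Condition P. Take $a\in O$ such that $y:=\pi_k(a)$ is a regular value of $\pi_k$ on $V_\R$, satisfies $h_b(y,\cdot)\not\equiv0$, and avoids the images of the components discarded in the definition of $Z_k$. This excludes only a nowhere dense set of points $y$. It suffices to show $(a,0)\in P_k$.

By \eqref{e:level} and the injectivity of $\pi_k$ on $O$, the point $a$ is a strict local minimal point of $G$ on the manifold $V_\R\cap\pi_k^{-1}(y)$. Let $x_s$ minimize $G(x)-s\,b\cdot x$ on a small compact neighborhood of $a$ in this manifold. Then $x_s\to a$ as $s\to0$. For small $s$, Lagrange's rule provides $u$ with $(x_s,u)\in\Lambda$ and $u_i=sb_i$ for $i>k$. If moreover $s\ne0$, then $h_b(y,s)\neq0$, so $(x_s,u)$ is a regular solution of \eqref{e:polar}. Hence $(x_s,s)\in P_k$, and $(a,0)\in P_k$.
\end{proof}

Let $\Omega$ be the set of $(a,r)\in\R^n\times\R_{>0}$ such that the sphere $|x-a|^2=r$ has nonempty and transversal intersection with $V_\R$. On $\Omega$ put
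\[
\nu(a,r):=\min\{G(x)-G(a)\mid x\in V_\R,\ |x-a|^2=r\}.
\]
By compactness and the implicit function theorem, $\Omega$ is open and $\nu$ is continuous. Each point of $V_\R$ has a neighborhood $O$ in $V_\R$ with $O\times(0,r_0)\subset\Omega$ for some $r_0>0$. Indeed, $V_\R$ is locally the graph of a map with small derivative over a ball of positive dimension, and no chord of such a graph is normal to it.

For $a\in V_\R$ the semialgebraic function $\nu(a,\cdot)$ has constant sign for small $r>0$. We call this sign the \emph{type} of $a$. The type is nonnegative exactly when $a\in\M$, and positive exactly when $a$ is an isolated local minimal point.

To describe $\nu$ algebraically we take a vector $c\in\Q^n$ and the system
\begin{equation}\label{e:sphere}
\begin{gathered}
H(x,u)=0,\qquad u=\tau(x-a)+\eps c,\qquad |x-a|^2=r,\\
\gamma=G(x)-G(a),\qquad\Delta(x)\ne0,
\end{gathered}
\end{equation}
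with unknowns $(x,u,\tau,\gamma)$ and parameters $(a,\eps,r)$. After a linear change of variables, any $j$ equations of the second group read $u_i'=\tau x_i'$. They define a variety of degree at most $j+1$, because $j+1$ equations which are affine in $\tau$ and in $x'\in\C^j$ separately have at most $j+1$ isolated solutions. By \eqref{e:H} and the B\'ezout Inequality, every initial segment of the equations \eqref{e:sphere} therefore defines on $\{\Delta\ne0\}$ a set of degree at most
\begin{equation}\label{e:D}
D:=2(n+1)d\delta.
\end{equation}

By a \emph{chart} of dimension $j$ we mean a smooth locally closed set $A\subset\C^n$, defined over $\R$, on which $\pi_j$ is a local analytic isomorphism. Examples are $\C^n$ and any real point.

\begin{lemma}\label{l:sphere}
Let $A$ be a chart of dimension $j$ and let $c$ be generic.
\begin{enumerate}
\item[(i)] There is a polynomial $h\neq0$ with the following property. If $a\in A_\R$, $(a,r)\in\Omega$, $\eps\in\R$ and $h(\pi_j(a),\eps,r)\ne0$, then \eqref{e:sphere} has a real regular solution with $|\gamma-\nu(a,r)|\le2|\eps|\,|c|\sqrt r$.
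\item[(ii)] Let $E(a,\eps,r,\gamma)\neq0$ be a real polynomial which vanishes at all regular solutions with $a\in A$. Let $E_0(a,r,\gamma)$ be the coefficient of the lowest power of $\eps$ occurring in $E$. Then $E_0(a,r,\nu(a,r))=0$ for all $(a,r)\in\Omega$ with $a\in A_\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The source and target of the map
\[
A\times\Lambda\times\C\to\C^{j+n+1},\qquad(a,x,u,\tau)\mapsto(\pi_j(a),\,u-\tau(x-a),\,|x-a|^2)
\]
are smooth of the same dimension. Choose $h'\ne0$ vanishing on its critical values and on the image of $\{\Delta(x)=0\}$. Then $h(y,\eps,r):=h'(y,\eps c,r)$ is nonzero for generic $c$.

Given $a,r,\eps$ as in (i), let $x$ minimize $G(x)-\eps\,c\cdot x$ on the intersection of $V_\R$ with the sphere. By transversality, Lagrange's rule gives real $u,\tau$ with $(x,u)\in\Lambda$ and $u=\tau(x-a)+\eps c$. By the choice of $h$ this is a regular solution. The estimate holds because $\eps\,c\cdot x$ varies by at most $2|\eps|\,|c|\sqrt r$ on the sphere.

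For (ii), suppose first that $h(\pi_j(a),\cdot,r)\not\equiv0$. We evaluate $E$ at the solutions of (i), divide by the lowest power of $\eps$, and let $\eps\to0$. Such pairs $(a,r)$ are dense in $\Omega\cap(A_\R\times\R)$, so the continuity of $\nu$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:type}
Let $B\subset V_\R$ be semialgebraic. Let $\sum R_{ij}(a)\gamma^ir^j$ be a real polynomial which vanishes at $\gamma=\nu(a,r)$ whenever $a\in B$ and $(a,r)\in\Omega$. Let $R=R_{i_0j_0}$ be a coefficient such that all coefficients of lexicographically smaller index vanish on $B$. Then the type is constant on each connected component of $B_R$.
\end{lemma}

\begin{proof}
For $a\in B$ the polynomial equals $\gamma^{i_0}E_1(a,r,\gamma)$, where
\[
E_1(a,r,0)=r^{j_0}\bigl(R(a)+rE_2(a,r)\bigr)
\]
and $E_1,E_2$ are polynomials. So each point of $B_R$ has a connected neighborhood $O$ in $B$ such that, for some $r_0>0$, the set $O\times(0,r_0)$ lies in $\Omega$ and $E_1(a,r,0)$ has no zero on it. If $\nu$ vanishes at a point of this set, then $E_1(a,r,\nu(a,r))\neq0$ nearby, and hence $\nu$ vanishes nearby. Thus the zero set of $\nu$ is open and closed in $O\times(0,r_0)$. It follows that $\nu$ has constant sign there, and the type is constant on $O$.
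\end{proof}

\subsubsection{The number of components}

We apply Lemma \ref{l:sphere} to $A=\C^n$. The regular solutions of \eqref{e:sphere} form a set of pure dimension $n+2$ and degree at most $D$. Its image in the space of $(a,\eps,r,\gamma)$ lies on a hypersurface of degree at most $D$ defined over $\R$. This yields $E_0\neq0$ of degree at most $D$ with $E_0(a,r,\nu(a,r))=0$ on all of $\Omega$.

Let $Z$ be an irreducible component of $Z_k$ whose real points are Zariski dense. It may happen that $E_0$ vanishes on $Z\times\C^2$. We therefore choose $w\in\R^n$ such that $E_0(a+\eta w,r,\gamma)$ does not vanish identically on $Z\times\C^3$, and expand this polynomial in powers of $\eta$. Let $E_Z(a,r,\gamma)$ be the first coefficient which does not vanish on $Z\times\C^2$. For $a\in Z_\R$, $(a,r)\in\Omega$ and small real $\eta$ we have $E_0(a+\eta w,r,\nu(a+\eta w,r))=0$. Dividing by the relevant power of $\eta$ and letting $\eta\to0$ gives $E_Z(a,r,\nu(a,r))=0$. Lemma \ref{l:type} now provides a polynomial $R$ of degree at most $D$, not identically zero on $Z$, such that the type is constant on the components of $(Z_\R)_R$.

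For $i>k$ let $q_i(X_1,\dots,X_k,X_i)$ be the irreducible equation of the corresponding projection of $Z$. It can be taken real and has degree at most $\delta$. Put $K:=\prod_{i>k}\partial_iq_i$ and $f:=RK$. Then $Z_f$ is a chart which is dense in $Z$. Its tangent spaces are spanned by the vector fields
\[
\xi_j:=K\Bigl(\partial_j-\sum_{i>k}\frac{\partial_jq_i}{\partial_iq_i}\,\partial_i\Bigr),\qquad1\le j\le k,
\]
whose coefficients are polynomials of degree at most $n(\delta-1)$.

The graph of $1/f$ over $(Z_\R)_f$ is a closed submanifold of $\R^{n+1}$. Hence, for generic $(z,z_0)\in\R^{n+1}$, the function $\phi:=|x-z|^2+(1/f-z_0)^2$ has a nondegenerate minimum on each component of $(Z_\R)_f$. These minima are isolated common zeros on $Z$ of the $k$ polynomials $f^3\xi_j\phi$, whose degrees are at most $3D+4nd\delta/d\le14nd\delta$. By the B\'ezout Inequality, $(Z_\R)_f$ has at most $\deg Z\cdot(14nd\delta)^k$ components.

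Finally let $C$ be a $k$-component. By Lemma \ref{l:polar}, $C\cap Z$ is Zariski dense in some irreducible component $Z$ of $Z_k$, so $C$ meets a connected component of $(Z_\R)_f$. The latter has constant type, so it lies in $\M$ and therefore in $C$. Summing over $Z$, we arrive at the following bound.

\begin{theorem}\label{t:count}
Let $G,F_1,\dots,F_p$ be real polynomials of degree at most $d$ such that all points of $V_\R$ are regular. For every $k$, the set of local minimal points of $G$ on $V_\R$ has at most $\delta\,(14nd\delta)^k$ $k$-components. In particular it has at most this many connected components of dimension $k$.
\end{theorem}

\subsection{Algorithms}

Let now $G,F_1,\dots,F_p$ be rational and given by a circuit of size $L$. The polynomial $E_0$ above has $n+2$ variables and is too large to be written down. We shall work over $Z_k$ instead, so that all expanded polynomials have $k+O(1)$ variables. For such polynomials of degree $(nd\delta)^{O(1)}$, resultants and greatest common divisors cost $(nd\delta)^{O(k+1)}$ operations. Note that $H$ and $\Delta$ have degree at most $nd$ and a circuit of size $Ln^{O(1)}$.

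\paragraph{Parametrizing $Z_k$.}
In \eqref{e:polar} the equations are affine in $u$, so a regular solution is determined by $x$ and the parameters. Hence a generic linear form $\lambda$ in $x$ alone separates the generic solutions. By \eqref{e:H}, Theorem \ref{t:kron} applies with degree bound $nd\delta$. Let $Q,W_1,\dots,W_n\in\Q[y,s,T]$ be the output for the unknowns $x$.

We pass to $s=0$ as in \cite{rrs}. Expand the generic solutions as Puiseux series in $s$ over the algebraic closure of $\Q(y)$. They are the branches of the curve obtained from $P_k$ over this field. So the limits $a$ of the bounded ones are exactly the points of $Z_k$ above the generic point $y$. Being generic, $\lambda$ separates these limits, and $\lambda(x)$ has the same order as $x$ for every unbounded $x$. Therefore the fractions \eqref{e:kron} can be specialized at $s=0$, where they become
\[
\sum_a\frac{m_a}{T-\lambda(a)}\qquad\text{and}\qquad\kappa_i+\sum_a\frac{m_a\,a_i}{T-\lambda(a)}.
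\]
Here the $m_a$ are positive integers and the $\kappa_i$ do not depend on $T$.

We compute these fractions and write them as $v_0/q$ and $v_i/q$ with least common denominator $q\in\Q[y,T]$. If $q$ is free of $T$, then $Z_k$ is empty and there is no $k$-component. Otherwise $q$ has the simple roots $\lambda(a)$, at which $v_0\neq0$ and $a_i=v_i/v_0$. Let $\rho\in\Q[y]$ be the product of the leading coefficient of $q$ in $T$ and $\operatorname{Res}_T(q,q_Tv_0)$. Then $\rho\ne0$, and $(v_1/v_0,\dots,v_n/v_0)$ maps $\{q=0\}_\rho$ isomorphically onto the chart $A:=(Z_k)_\rho$. The inverse is the linear map $a\mapsto(\pi_k(a),\lambda(a))$.

\paragraph{Finding candidates.}
We place in front of \eqref{e:sphere} the conditions
\begin{equation}\label{e:ext}
q(y,t)=0,\qquad v_0(y,t)\,a_i=v_i(y,t)\ \ (1\le i\le n),\qquad\rho(y)\neq0.
\end{equation}
Now $t$ and $a$ are additional unknowns, and the parameters are $(y,\eps,r)$. The Jacobian is block triangular, so the regular solutions of the enlarged system correspond to those of \eqref{e:sphere} with $a\in A$. An initial segment of \eqref{e:ext} defines the product of an affine space and a linear image of $A$. By \eqref{e:D}, all intermediate sets therefore have degree at most $\delta D$. Theorem \ref{t:kron} applies and takes time $L(nd\delta)^{O(k+1)}$.

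Let $\widetilde Q$ be the resulting denominator and $\widetilde W$ the numerator belonging to the unknown $\gamma$. Put
\[
E(y,\eps,r,\gamma):=\operatorname{Res}_T(\widetilde Q,\ \gamma\widetilde Q_T-\widetilde W),
\]
or $E:=1$ if there are no generic solutions. Up to a nonzero factor in $\Q(y,\eps,r)$, this is the product of the $\gamma-\gamma(z)$ over the generic solutions $z$. Thus $E$ is nonzero, has degree $(nd\delta)^{O(1)}$, and satisfies the hypothesis of Lemma \ref{l:sphere}(ii) with $y=\pi_k(a)$.

Let $R\in\Q[y]$ be the lexicographically first nonzero coefficient of $E_0$ as a polynomial in $(\gamma,r)$. By Lemma \ref{l:type}, the type is constant on each connected component of $(A_\R)_R$. By Lemma \ref{l:polar}, every $k$-component meets one of these components, and hence contains it. We compute a point in each connected component of $\{q=0,\ \rho R\neq0\}\subset\R^{k+1}$ and map these points to $A$. This gives $(nd\delta)^{O(k+1)}$ candidates in $V_\R$, at least one in every $k$-component.

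\paragraph{Testing the candidates.}
A candidate $a$ has coordinates $w_i(t_0)/w_0(t_0)$, where $t_0$ is a Thom-encoded real root of a polynomial $\chi$ and all degrees are at most $D_1=(nd\delta)^{O(k+1)}$. After removing factors we may assume that $\chi$ is squarefree and prime to $w_0$. We apply Theorem \ref{t:kron} to \eqref{e:sphere}, with a new generic $c$, preceded by the equations $\chi(t)=0$ and $w_0(t)a_i=w_i(t)$. The only parameters are $\eps$ and $r$, and the intermediate degrees are at most $D_1D$. The cost is $L(nd\delta D_1)^{O(1)}$.

Let $r>0$ be small, and then $\eps>0$ small in terms of $r$. Such pairs avoid any given plane curve, so the output describes exactly the real regular solutions with $t=t_0$. All of these satisfy $\gamma\ge\nu(a,r)$. Let $\gamma^*(\eps,r)$ be their least value of $\gamma$. Lemma \ref{l:sphere}(i), applied to the chart $\{a\}$, shows that
\[
\nu(a,r)=\lim_{\eps\to0^+}\gamma^*(\eps,r)\qquad\text{for all small }r>0.
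\]
The eventual sign of this limit is expressed by first order sentences with a bounded number of variables. They involve only the derivatives of $\chi$ and the output polynomials for $t$ and $\gamma$. So we obtain the type of $a$ in $(nd\delta D_1)^{O(1)}$ further operations. We keep the candidates of nonnegative type.

\medskip

It remains to make the generic choices. By Theorem \ref{t:count}, Condition P holds once the matrix of the coordinate change avoids a hypersurface of degree $d^{O(n^2)}$. By the B\'ezout Inequality, each $b$, $c$ and $\lambda$ has to avoid a hypersurface of degree $(nd)^{O(n)}$. There are $d^{O(n^2)}$ choices at most. Random integers of $(n\log d)^{O(1)}$ bits, and the same error reduction in the calls to Theorem \ref{t:kron}, therefore give bounded error. This proves the following result.

\begin{theorem}\label{t:alg}
Let $G,F_1,\dots,F_p\in\Q[X_1,\dots,X_n]$ have degree at most $d$ and be given by a circuit of size $L$. Suppose that all points of $V_\R$ are regular and that the problem has degree at most $\delta$. Given $k$, a uniform bounded error probabilistic algorithm computes in time
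\[
L\,(nd\delta)^{O(k+1)}
\]
a finite set of local minimal points of $G$ on $V_\R$ which meets every $k$-component, and tells which of them are isolated. For densely given input the time is $d^{O(n(k+1))}$.
\end{theorem}

Running through $k=0,1,\dots$ up to any bound for $\dim\M$, such as the dimension of the critical locus, we decide whether $\M$ is empty and obtain all local minimal values.

\section{Lower bounds}

All examples in this section are unconstrained. The bounds on the number of components are unconditional. The bounds for the decision problem come from polynomial time reductions, and we state them for Turing machines.

By \cite{ipz}, the exponential time hypothesis (ETH) is equivalent to the existence of $c_0>0$ such that satisfiability of 3-CNF formulas with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{c_0N})$. It implies that, for any computable $f$, the existence of an $l$-clique in an $N$-vertex graph cannot be decided in time $f(l)N^{o(l)}$ (see \cite{chkx}). For probabilistic algorithms, ETH is to be read in its bounded error form.

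\subsection{Problems of small intrinsic degree}

Let $m\ge2$ and let $q_1,\dots,q_m\in\Q[X_1,\dots,X_l]$ have degree at most two. Put
\[
G:=\sum_{i=1}^m\bigl(q_i(X)-X_0^2\bigr)\,\ell_i(Y)^2,\qquad
\ell_i(Y):=\prod_{1\le j\le m,\ j\ne i}(Y_1-jY_2).
\]
This polynomial has $n=l+3$ variables and degree $d=2m$.

\begin{lemma}\label{l:quad}
We have $\M=\{(x_0,x,0)\mid q_i(x)>x_0^2\text{ for all }i\}$ and $\delta\le2n^2d^2$.
\end{lemma}

\begin{proof}
For real $y\ne0$ some $\ell_i(y)$ is nonzero. Then $\partial^2G/\partial X_0^2<0$, which excludes a local minimum. On $\{y=0\}$ the function $G$ vanishes. It is nonnegative near $(x_0,x,0)$ if all $q_i(x)>x_0^2$. If $q_i(x)\le x_0^2$ for some $i$, we obtain negative values by increasing $|x_0|$ slightly and taking $y=(it,t)$ with small $t\ne0$.

The degree $\delta$ is the number of solutions of $n$ generic affine linear equations in the variables and the partial derivatives of $G$. By row operations, all but two of them are made free of $\partial G/\partial Y_1$ and $\partial G/\partial Y_2$. These $n-2$ equations have degree at most one in $(X_0,X)$, and the other two have degree at most two in $(X_0,X)$. All have degree at most $d$ in $Y$. By the bihomogeneous B\'ezout bound \cite{ms}, $\delta$ is at most the coefficient of $\alpha^{n-2}\beta^2$ in $(\alpha+d\beta)^{n-2}(2\alpha+d\beta)^2$. This is at most $4\binom n2d^2$.
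\end{proof}

Consider a graph on $\{1,\dots,N\}$ and let $2\le l\le N$. As inequalities $q_i>0$ we take $\frac12<x_i<N+\frac12$ for all $i$, together with
\[
(x_i-\alpha)^2+(x_j-\beta)^2>\tfrac12
\]
for all $i<j$ and all ordered pairs $(\alpha,\beta)$ of equal or nonadjacent vertices. An $l$-clique is a solution. Conversely, rounding a solution to nearest integers moves each pair of coordinates by a squared distance of at most $\frac12$, and so produces a clique. By Lemma \ref{l:quad}, $\M$ is a manifold of dimension $l+1$ if there is an $l$-clique, and is empty otherwise. The quantities $L,n,d,\delta$ and the bit size of $G$ are $N^{O(1)}$. We have proved the following.

\begin{theorem}\label{t:clique}
Deciding whether a polynomial has a local minimal point is NP-hard on a class of polynomials with $\delta\le2n^2d^2$. Under ETH, no algorithm decides it on this class in time $f(k)(Lnd\delta)^{o(k)}$ times a fixed polynomial in the bit size, even if $\M$ is known to be empty or a manifold of dimension $k$.
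\end{theorem}

\subsection{Polynomials of fixed degree}

Let $d=2e\ge4$. Let $X=(X_1,\dots,X_l)$, $Y$ and $Z$ be tuples of variables, and let $B(X,Y)$ be a tuple of bilinear forms of the same length as $Z$. We call polynomials $f_1,\dots,f_s\in\Q[Y,Z]$ of degree at most $e$ \emph{admissible} if their homogeneous parts of degree $e$ have no common real zero except the origin. For such a system put
\[
S(Y_0,Y,Z):=\sum_i\bigl(Y_0^e\,f_i(Y/Y_0,Z/Y_0)\bigr)^2,\qquad
\varphi(x):=\min_yS(1,y,B(x,y)).
\]
The form $S(0,Y,Z)$ is positive definite, so the minimum exists. It is nonnegative, and it is zero exactly when the equations $f_i(y,B(x,y))=0$ have a real solution $y$. With new variables $X_0,W$ and a number $\eta>0$ we define two polynomials of degree $d$:
\begin{align*}
G_\eta&:=|Z-B(X,Y)|^2+S-\eta Y_0^d,\\
G_*&:=|Z-B(X,Y)|^2+(W-X_0Y_0)^2+S-W^d.
\end{align*}

\begin{lemma}\label{l:proj}
The local minimal points of $G_*$ are the points $(x_0,x,0)$ with $x_0^d<\varphi(x)$; they form an open subset of $\R^{l+1}\times\{0\}$. For all but finitely many $\eta$, those of $G_\eta$ form a set $O\times\{0\}$, where $O\subset\R^l$ is open and $\{\varphi>\eta\}\subset O\subset\{\varphi\ge\eta\}$.
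\end{lemma}

\begin{proof}
Write $\xi=(x_0,x)$ and $v=(y_0,y,z,w)$, omitting $x_0$ and $w$ in the case of $G_\eta$. Either polynomial has the form $g_2(\xi,v)+g_d(v)$, where $g_2$ is a positive semidefinite quadratic form in $v$ and $g_d$ is a form of degree $d$. It vanishes on $\{v=0\}$, so its local minimal points in this subspace form a relatively open set.

The kernel of $g_2(\xi,\cdot)$ is given by $z=B(x,y)$ and, for $G_*$, by $w=x_0y_0$. On nonzero kernel vectors with $y_0=0$ we have $g_d=S(0,y,z)>0$. On kernel vectors with $y_0=1$ the minimum of $g_d$ is $\varphi(x)-\eta$ for $G_\eta$, and $\varphi(x)-x_0^d$ for $G_*$.

Suppose that this minimum is positive. By compactness there is $\kappa>0$ with $\kappa g_2(\xi',v)+g_d(v)>0$ for $|v|=1$ and $\xi'$ near $\xi$. Then $t^2g_2+t^dg_d\ge0$ for $t^{d-2}\le1/\kappa$, so $(\xi,0)$ is a local minimal point. If the minimum is negative, the polynomial is negative along a ray from $(\xi,0)$, and this point is not locally minimal. For $G_*$, a point with $x_0^d=\varphi(x)$ is a limit of such points, so it is not locally minimal either.

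Now let $(\xi,v)$ be a local minimal point with $v\neq0$. The function $t^2g_2+t^dg_d$ has a local minimum at $t=1$. Hence $2g_2+dg_d=0$ and
\[
0\le2g_2+d(d-1)g_d=(4-2d)g_2.
\]
It follows that $g_2=g_d=0$, so $v$ lies in the kernel and $y_0\ne0$. In the case of $G_*$, increasing $|x_0|$ while keeping $w=x_0y_0$ lowers the value, a contradiction. In the case of $G_\eta$, we fix $y_0$ and restrict to $z=B(x,y)$. We find that $\eta$ is a critical value of the polynomial $S(1,Y,B(X,Y))$, and there are only finitely many such values.
\end{proof}

\subsubsection{Many components}

Let $l=k\ge1$ and $m\ge1$, and let $T_e$ be the Chebyshev polynomial of degree $e$. Take $Z=(t_1)$, $Y=(\sigma_1,\dots,\sigma_k,t_2,\dots,t_m)$ and $B=\sum\sigma_iX_i$. The system
\[
\sigma_i^e-\sigma_i^{e-1}\ \ (1\le i\le k),\qquad\sum_i\sigma_i-1,\qquad
T_e(t_j)-t_{j+1}\ \ (1\le j<m),\qquad T_e(t_m)
\]
is admissible. It says that $\sigma$ is a standard basis vector and that $t_1$ is one of the $e^m$ real roots of $T_{e^m}$. Thus $\varphi(x)=0$ exactly when some $x_i$ is such a root, and $\{\varphi>0\}$ consists of $(e^m+1)^k$ open boxes.

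Choose a point in each box, and a rational $\eta>0$ which is allowed by Lemma \ref{l:proj} and is smaller than the values of $\varphi$ at these points. Then $O$ meets every box and avoids all their walls. The polynomial $G_\eta$ has $n=2k+m+1$ variables, and we obtain the following statement.

\begin{theorem}\label{t:many}
Let $d\ge4$ be even, $k\ge1$ and $n\ge2k+2$. There is a rational polynomial of degree $d$ in $n$ variables whose local minimal points form a $k$-dimensional manifold with more than
\[
(d/2)^{k(n-2k-1)}
\]
connected components. For $k=\lfloor n/4\rfloor$ this number is $(d/2)^{n^2/8-O(n)}$.
\end{theorem}

Suppose that, for some fixed $k$, the number of $k$-components were bounded by $(nd)^{O(1)}\delta^\kappa$. Since $\delta\le(d-1)^n$, letting $n\to\infty$ gives $\kappa\log(d-1)\ge k\log(d/2)$. Letting $d\to\infty$ gives $\kappa\ge k$. So the exponent of $\delta$ in Theorem \ref{t:count} is within one of the best possible. The exponent in Theorem \ref{t:alg} is optimal up to a constant factor, because of the size of the output alone.

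\subsubsection{The existence problem for quartics}

Let $d=4$ and $l\le m$. Consider a 3-CNF formula with $lm$ variables and $lm$ clauses, repetitions and unused variables being allowed. We index both by $\{1,\dots,l\}\times\{1,\dots,m\}$. Call $\omega\in\{0,1\}^m$ a \emph{reading} of a real number $x$ if
\[
\frac{2^m}{1+x^2}-\sum_{j=1}^m2^{j-1}\omega_j\in[0,1].
\]
Every real number has a reading, and every $\omega$ is the only reading of some real number. We regard a reading of $x_i$ as an assignment of the variables with first index $i$.

We now write quadratic equations which say that some clause is violated. Unknowns $\alpha\in\R^l$ and $\beta\in\R^m$ select a clause by means of
\[
\alpha_i^2=\alpha_i,\qquad\beta_j^2=\beta_j,\qquad\sum\alpha_i=\sum\beta_j=1.
\]
For a property of clauses, let $[\,\cdot\,]$ denote the sum of the products $\alpha_{i}\beta_{j}$ over the clauses $(i,j)$ which have it. For each of the three positions in a clause we introduce separate unknowns $\sigma,\zeta\in\R^l$, $\tau,\omega\in\R^m$ and $t,z,\rho,\rho'\in\R$, subject to
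\begin{gather*}
\sigma_i=[\text{the variable in this position has first index }i],\\
\tau_j=[\text{the variable in this position has second index }j],\\
\zeta_i=t\sigma_i,\qquad t^2+z^2=1,\qquad\omega_j^2=\omega_j,\qquad\rho^2+\rho'^2=\rho,\\
2^mt^2=\sum_j2^{j-1}\omega_j+\rho,\qquad
\sum_j\tau_j\omega_j=[\text{the literal in this position is negated}].
\end{gather*}
All unknowns lie in $[-1,1]$ at every real solution. We add one more unknown, and the equation saying that the sum of the squares of all unknowns equals their number. This makes the system admissible and imposes no condition on the old unknowns. Let $Z$ consist of the three unknowns $z$, let $Y$ consist of all the others, and let $B$ consist of the three forms $\sum\zeta_iX_i$.

Suppose that the selected clause has the variable $(i,j)$ in a given position. Then $z=B(x,y)$ means $z=tx_i$, so $t^2=1/(1+x_i^2)$. The remaining equations say that $\omega$ is a reading of $x_i$ and that $\omega_j$ makes the literal false.

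If the formula is unsatisfiable, then for any $x$ we choose readings of all $x_i$ and a clause which they violate. This gives a solution, so $\varphi$ vanishes identically. If the formula is satisfiable, we choose $x$ whose unique readings form a satisfying assignment. Then there is no solution, so $\varphi(x)>0$. By Lemma \ref{l:proj}, the quartic $G_*$ has a local minimal point exactly when the formula is satisfiable, and in that case $\M$ is a manifold of dimension $l+1$.

The polynomial $G_*$ has $n=\Theta(m)$ variables and integer coefficients of $O(m)$ bits. For a formula with at most $N$ variables and $N$ clauses we may take $l=m=\lceil\sqrt N\rceil$, so that $n^2=O(N)$. For fixed $k\ge2$ and large $N$ we may also take $l=k-1$ and $m=\lceil N/l\rceil$, so that $nk=O(N)$ with an absolute constant. This yields our last result.

\begin{theorem}\label{t:sat}
Assume ETH. There is a constant $c>0$ such that no algorithm decides in time $O(2^{cn^2})$ whether a quartic in $n$ variables, with integer coefficients of $O(n)$ bits, has a local minimal point. For every fixed $k\ge2$, no algorithm decides this in time $O(2^{cnk})$, even if $\M$ is known to be empty or a manifold of dimension $k$.
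\end{theorem}

\section{Conclusion}

The restrictions under which \cite{bghs} searches for local minimal points are of two kinds. The regularity conditions on the objective function can be dropped, and the complexity remains polynomial in an intrinsic degree. The restriction to isolated points can be relaxed to families of bounded dimension, and no further. For arbitrary local minima, the exponent of order $n^2$ suggested by quantifier elimination is the right one. This holds unconditionally for the number of components, and under ETH for the existence problem.

Two quantitative questions remain open. For $k\ge1$ we have located the optimal exponent of $\delta$ in Theorem \ref{t:count} only in the interval $[k,k+1]$. Also, we have not optimized the constant in the exponent of Theorem \ref{t:alg}, and for $k=0$ we do not recover the cubic dependence on the degree which \cite{bghs} achieves for regular problems.

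\begin{thebibliography}{99}
\small
\bibitem{az1} A. A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, Adv. Math. 397 (2022); arXiv:2008.06148.
\bibitem{az2} A. A. Ahmadi, J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, Math. Program. 195 (2022); arXiv:2008.05558.
\bibitem{bghs} B. Bank, M. Giusti, J. Heintz, M. Safey El Din, Intrinsic complexity estimates in polynomial optimization, J. Complexity 30 (2014); arXiv:1304.5214.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, J. Comput. System Sci. 72 (2006).
\bibitem{dh} J. H. Davenport, J. Heintz, Real quantifier elimination is doubly exponential, J. Symbolic Comput. 5 (1988).
\bibitem{gls} M. Giusti, G. Lecerf, B. Salvy, A Gr\"obner free alternative for polynomial system solving, J. Complexity 17 (2001).
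\bibitem{gjkp} F. Guo, D. S. Kim, L. Jiao, T.-S. Pham, On types of KKT points in polynomial optimization, arXiv:2004.12315.
\bibitem{gp} F. Guo, T.-S. Pham, On types of degenerate critical points of real polynomial functions, arXiv:1708.04075.
\bibitem{he} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983).
\bibitem{ht} V. T. Hieu, A. Takeda, Computing local minimizers in polynomial optimization under genericity conditions, arXiv:2311.00838.
\bibitem{ipz} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001).
\bibitem{lsw} H. P. Le, M. Safey El Din, T. de Wolff, Computing the real isolated points of an algebraic hypersurface, Proc. ISSAC 2020; arXiv:2008.10331.
\bibitem{mas} D. B. Massey, L\^e Cycles and Hypersurface Singularities, Lecture Notes in Math. 1615, Springer, 1995.
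\bibitem{ms} A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput. 24 (1987).
\bibitem{nie} J. Nie, The hierarchy of local minimums in polynomial optimization, Math. Program. 151 (2015); arXiv:1311.4228.
\bibitem{pham} T.-S. Pham, Local minimizers of semi-algebraic functions from the viewpoint of tangencies, arXiv:1901.01698.
\bibitem{rrs} F. Rouillier, M.-F. Roy, M. Safey El Din, Finding at least one point in each connected component of a real algebraic set defined by a single equation, J. Complexity 16 (2000).
\bibitem{sst} M. Safey El Din, G. Scholten, E. Tr\'elat, Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain, arXiv:2507.13071.
\bibitem{sch} \'E. Schost, Computing parametric geometric resolutions, Appl. Algebra Engrg. Comm. Comput. 13 (2003).
\bibitem{vdw} B. L. van der Waerden, On varieties in multiple-projective spaces, Indag. Math. 40 (1978).
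\end{thebibliography}

\end{document}
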